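\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2truein]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Heavy-ball Trajectories Reach Stationarity\\ at the Optimal Rate Without Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonconvex functions with Lipschitz Hessian, a time average of the heavy-ball trajectory is known to become $\eps$-stationary in $O(\eps^{-7/4})$ time.
Okamura, Marumo, and Takeda, who proved this, asked whether the trajectory itself does so.
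We show that it does, for their equation and their friction, and with a smaller leading constant than theirs.
We then show that, when the friction force has half the magnitude of the gradient, $\norm{\nabla f(x(t))}^{7/4}$ is integrable over $[0,\infty)$.
The total time spent at points that are not $\eps$-stationary is therefore $o(\eps^{-7/4})$ for each function, and the same equation adapts to every H\"older exponent of the Hessian.
Finally, we prove that no friction and no averaging can improve our worst-case time bound by more than an absolute constant factor.
\end{abstract}

\section{Introduction}
This paper is concerned with the unconstrained problem
\[
  \min_{x\in\R^d} f(x),
\]
where $f$ is of class $C^2$ and bounded below but need not be convex.
The goal is an $\eps$-stationary point, that is, a point with $\norm{\nabla f(x)}\le\eps$.
If the gradient and the Hessian are Lipschitz continuous, momentum methods find one with $O(\eps^{-7/4})$ gradient evaluations~\cite{LL,MT24,MT25}, and this order is optimal~\cite{Zhou}.

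The continuous-time model of these methods is the heavy-ball ordinary differential equation (HB-ODE)~\cite{Polyak,SBC}
\begin{equation}\label{eq:ode}
  \ddot x(t)=-\alpha(t)\dot x(t)-\nabla f(x(t)),\qquad x(0)=x_0,\quad \dot x(0)=0,
\end{equation}
with friction $\alpha(t)\ge0$.
Let $L$ be the Lipschitz constant of the Hessian and $\Delta_f=f(x_0)-\inf f$.
Okamura, Marumo, and Takeda~\cite[Theorem~1]{OMT} chose, for a horizon $T$, the constant friction
\begin{equation}\label{eq:alpha}
  \alpha=(3L)^{2/7}(\Delta_f/T)^{1/7}
\end{equation}
and proved that an exponentially weighted time average $\bar x$ of the solution satisfies
\begin{equation}\label{eq:omt}
  \min_{0\le t\le T}\norm{\nabla f(\bar x(t))}
  \le\frac76(3L)^{1/7}\Bigl(\frac{\Delta_f}{T}\Bigr)^{4/7}+O(T^{-10/7}).
\end{equation}
Ushiyama and Sato~\cite{US} later obtained the same order with a friction that does not depend on $T$, again for an average.

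Both proofs need the average.
Dissipation of energy controls the velocity, whereas $\nabla f(x)=-\ddot x-\alpha\dot x$ also contains the acceleration, and averaging integrates the acceleration away.
These results thus allow the ball to vibrate rapidly, with small speed and large gradient, for the whole run.
Whether $x(t)$ itself attains the rate \eqref{eq:omt} was posed as an open problem in~\cite[Section~4]{OMT}.

\paragraph{Our contribution.}
We solve this problem and determine the best worst-case time that \eqref{eq:ode} can achieve.
\begin{itemize}
\item With the friction \eqref{eq:alpha}, the rate in \eqref{eq:omt} holds at $x(t)$, and the factor $7/6$ improves to $\sqrt{7/6}$.
Even the mean of $\norm{\nabla f(x(t))}$ over $[0,T]$ is $O(T^{-4/7})$ (Theorem~\ref{thm:const}).
\item With the friction $\alpha=\norm{\nabla f(x)}/(2\norm{\dot x})$, we have
\[
  \int_0^\infty\norm{\nabla f(x(t))}^{7/4}\dd t<\infty .
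\]
This is an accelerated counterpart of the bound $\int_0^\infty\norm{\nabla f}^2\dd t\le\Delta_f$ for the gradient flow, and it gives the rate $o(T^{-4/7})$.
The estimate is quantitative and extends to H\"older continuous Hessians (Theorem~\ref{thm:feedback}).
\item The resulting time bound is optimal in $\eps$, $L$, and $\Delta_f$ simultaneously, over all frictions and all weighted averages (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds do not require a Lipschitz gradient.

\paragraph{Notation.}
We use the Euclidean inner product $\ip{\cdot}{\cdot}$, and $\norm{\cdot}$ is the Euclidean or the operator norm.
We write $a_+=\max\{a,0\}$ and $(a*b)(t)=\int_0^t a(s)b(t-s)\dd s$.
Along a trajectory we use the following functions of time:
\[
\begin{gathered}
  u=\dot x,\qquad g=\nabla f(x),\qquad H=\nabla^2f(x),\\
  v=\norm u,\qquad V=v^2,\qquad \gamma=\norm g,\qquad c=\ip gu,\qquad q=\ip{Hu}{u}.
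\end{gathered}
\]

\section{Related Work}

\paragraph{HB-ODE for functions with Lipschitz Hessian.}
The closest results are those of~\cite{OMT} and~\cite[Theorem~4]{US}; see Table~\ref{tab}.
The leading constant in~\cite{US} is larger than the one in \eqref{eq:omt}.
Both analyses compare the gradient at an average with the average of the gradients, a step that our proofs do not use.

\begin{table}[t]
\centering
\caption{Time needed by the HB-ODE to reach an $\eps$-stationary point when the Hessian is Lipschitz continuous.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}\toprule
 & Friction & Evaluated at & Time\\\midrule
\cite{OMT} & \eqref{eq:alpha} & an average & $O(\eps^{-7/4})$\\
\cite{US} & $\Theta(t^{-1/7})$ & an average & $O(\eps^{-7/4})$\\
Theorem~\ref{thm:const} & \eqref{eq:alpha} & $x(t)$ & $O(\eps^{-7/4})$, smaller constant\\
Theorem~\ref{thm:feedback} & $\norm{\nabla f(x)}/(2\norm{\dot x})$ & $x(t)$ & $O(\eps^{-7/4})$; $o(\eps^{-7/4})$ for each $f$\\
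Theorem~\ref{thm:lower} & arbitrary & $x(t)$ or any average & $\Omega(\eps^{-7/4})$ in the worst case\\\bottomrule
\end{tabular}
\end{table}

\paragraph{First-order methods and lower bounds.}
The complexity $\eps^{-7/4}$ was reached up to logarithms in~\cite{CDHS17,JNJ}, and Li and Lin~\cite{LL} removed the logarithms by restarting.
Marumo and Takeda gave parameter-free methods~\cite{MT24,MT25}.
The exponent $(4+3\nu)/(2+2\nu)$ for $\nu$-H\"older Hessians comes from their restarted heavy-ball method~\cite{MT25}.
Restarts have since been replaced by velocity control~\cite{US} and by random parameters~\cite{Hermant}, in both cases with guarantees at averaged iterates.
He and Jiang~\cite{HJ} obtain the same complexity from a stepsize rule for gradient descent.
Zhou's lower bound~\cite{Zhou} counts oracle queries, so it does not directly bound the time of an ODE.
Our lower bound uses the chain function of Carmon et al.~\cite{CDHS20}.

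\paragraph{Dry friction and closed-loop damping.}
A friction force of fixed magnitude, called dry or Coulomb friction, was studied by Adly, Attouch, and Cabot~\cite{AAC}.
Damping chosen as a feedback of the state appears in~\cite{ABC,ABN,MCO}.
Our second friction combines these two ideas: it is dry friction whose magnitude follows the gradient norm.

\paragraph{Proof techniques.}
We borrow three devices.
Adding a cross term to an energy is classical for damped wave equations~\cite{HZ}; we apply it to the differentiated equation in Lemma~\ref{lem:ineq}.
Freezing the Hessian and splitting its spectrum is used for algorithms in~\cite{JNJ,LL}, and we do the same in Lemma~\ref{lem:local}.
The last step of that lemma is a standard point-selection argument, as in the doubling lemma of~\cite{PQS}.

\section{Analysis of Heavy-ball ODE Without Averaging}
We study \eqref{eq:ode} with a constant friction $\alpha>0$ and with the feedback $\alpha=\gamma/(2v)$.
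The second choice gives
\begin{equation}\label{eq:dry}
  \ddot x=-\frac12\norm{\nabla f(x)}\frac{\dot x}{\norm{\dot x}}-\nabla f(x),\qquad x(0)=x_0,\quad\dot x(0)=0.
\end{equation}
Throughout, $\nabla f(x_0)\ne0$, since otherwise $x_0$ is already stationary.
Our smoothness condition is the following.

\begin{assumption}\label{asm}
There are $\nu\in[0,1]$ and $L>0$ such that $\norm{\nabla^2f(x)-\nabla^2f(y)}\le L\norm{x-y}^\nu$ whenever $f(x)\le f(x_0)$ and $f(y)\le f(x_0)$.
\end{assumption}

\subsection{Existence and Uniqueness of the Solution}
A \emph{heavy-ball trajectory} is a $C^1$ curve with locally absolutely continuous velocity that satisfies \eqref{eq:ode} almost everywhere for some function $\alpha(t)\ge0$.
For such a curve $\ddt(V/2+f(x))=-\alpha V$.
As in~\cite[Lemma~3]{OMT}, integration gives
\begin{equation}\label{eq:energy}
  f(x(t))\le f(x_0),\qquad v(t)\le\sqrt{2\Delta_f},\qquad\int_0^t\alpha V\dd s\le\Delta_f .
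\end{equation}
In particular, Assumption~\ref{asm} applies to any two points of a trajectory.
For constant $\alpha$, the vector field is locally Lipschitz and \eqref{eq:energy} excludes blow-up.
Hence there is a unique global solution, and it is of class $C^3$.

We interpret \eqref{eq:dry} as is usual for dry friction.
A solution has a locally Lipschitz velocity and satisfies $\dot u=-\frac12\gamma n-g$ almost everywhere, where $\norm n\le1$ and $\ip nu=v$.

\begin{lemma}\label{lem:wp}
Equation \eqref{eq:dry} has a unique solution on $[0,\infty)$.
Its velocity has finitely many zeros in each bounded interval, so it is a heavy-ball trajectory with $\alpha=\gamma/(2v)$.
\end{lemma}

\begin{proof}
Replace $n$ by $n_\delta=u/\sqrt{\norm u^2+\delta}$ with $\delta>0$.
The new equation has a locally Lipschitz vector field and obeys \eqref{eq:energy}, so it has a global solution $x_\delta$.
On bounded intervals, $x_\delta$, $\dot x_\delta$, and $\ddot x_\delta$ are bounded uniformly in $\delta$.
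Along a sequence $\delta\to0$ we therefore have $x_\delta\to x$ locally in $C^1$ and $n_\delta\to n$ weakly-$*$ in $L^\infty$.
Then $\norm n\le1$, and $n=u/v$ almost everywhere on $\{u\ne0\}$.
Thus $x$ is a solution.

Two solutions satisfy $\ip{n_1-n_2}{u_1-u_2}\ge0$, and hence
\[
  \ddt\norm{u_1-u_2}^2\le3\norm{g_1-g_2}\,\norm{u_1-u_2}.
\]
Gronwall's inequality for $\norm{x_1-x_2}^2+\norm{u_1-u_2}^2$ gives uniqueness.

Since $|\ddt(\gamma+v)|\le(\norm H+\frac32)(\gamma+v)$ and $\gamma(0)>0$, the sum $\gamma+v$ never vanishes.
So if $u(t_0)=0$, then $g(t_0)\ne0$, and for almost every $t$ near $t_0$,
\[
  \ip{g(t_0)}{\dot u(t)}\le\tfrac12\gamma(t_0)\gamma(t)-\ip{g(t_0)}{g(t)}<0 .
\]
Thus $t_0$ is an isolated point of the closed set $\{u=0\}$.
\end{proof}

\subsection{Convergence Rates}
Our first theorem removes the average from \eqref{eq:omt}.

\begin{theorem}\label{thm:const}
Let Assumption~\ref{asm} hold with $\nu=1$, and let $x$ solve \eqref{eq:ode} with a constant friction $\alpha>0$.
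\begin{enumerate}
\item[\textup{(a)}] If $\alpha$ is given by \eqref{eq:alpha}, then, as $T\to\infty$,
\[
  \min_{0\le t\le T}\norm{\nabla f(x(t))}
  \le\sqrt{\frac76}\,(3L)^{1/7}\Bigl(\frac{\Delta_f}{T}\Bigr)^{4/7}+O(T^{-10/7}\log T).
\]
\item[\textup{(b)}] For all $\alpha>0$ and $T>0$,
\[
  \int_0^T\norm{\nabla f(x(t))}\dd t
  \le9\sqrt{(1+\alpha T)\Delta_f}+\frac{8L\Delta_f}{\alpha^3}+\frac{8\norm{\nabla f(x_0)}}{\alpha}.
\]
\end{enumerate}
\end{theorem}

The remainder in (a) depends only on $L$, $\Delta_f$, and an upper bound on $\norm{\nabla f(x_0)}$.
If the gradient is $L_1$-Lipschitz, as assumed in~\cite{OMT}, then $\sqrt{2L_1\Delta_f}$ is such a bound.
For large $T$, the right-hand side of (a) is strictly smaller than that of \eqref{eq:omt}.
By (b), for any $\alpha=\Theta(T^{-1/7})$, stopping at a uniformly random time in $[0,T]$ gives an expected gradient norm of $O(T^{-4/7})$.

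The second theorem controls the gradient over the entire half-line.
Define
\begin{equation}\label{eq:pB}
  p=\frac{4+3\nu}{2+2\nu}\in\Bigl[\frac74,2\Bigr],\qquad B=L^{\frac1{2+2\nu}} .
\end{equation}
For a Lipschitz Hessian, $p=7/4$ and $B=L^{1/4}$.

\begin{theorem}\label{thm:feedback}
There is an absolute constant $C$ such that, under Assumption~\ref{asm}, the solution of \eqref{eq:dry} satisfies
\begin{equation}\label{eq:strong}
  \int_S^\infty\norm{\nabla f(x(t))}^p\dd t\le C\bigl(B\Delta_f+\Delta_f^{p/2}S^{1-p}\bigr)\qquad\text{for all }S>0,
\end{equation}
and the Lebesgue measure $\tau(\eps)$ of $\{t\ge0:\norm{\nabla f(x(t))}>\eps\}$ satisfies
\begin{equation}\label{eq:weak}
  \tau(\eps)\le C\Bigl(\frac{B\Delta_f}{\eps^p}+\frac{\sqrt{\Delta_f}}{\eps}\Bigr)\qquad\text{for all }\eps>0 .
\end{equation}
Moreover, for fixed $f$ and $x_0$, we have $\tau(\eps)=o(\eps^{-p})$ as $\eps\to0$ and $\min_{0\le t\le T}\norm{\nabla f(x(t))}=o(T^{-1/p})$ as $T\to\infty$.
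\end{theorem}

An $\eps$-stationary point is reached no later than time $\tau(\eps)$.
Equation \eqref{eq:dry} does not involve $\nu$ or $L$, so the bounds hold for all admissible pairs $(\nu,L)$ at once.
The third theorem shows that both terms of \eqref{eq:weak} are necessary, even if the friction is chosen with full knowledge of $f$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property.
Let $\nu\in[0,1]$ and $L,\Delta,\eps>0$, and put $T=c_0(B\Delta\eps^{-p}+\sqrt\Delta/\eps)$.
Then there are a dimension $d$, a point $x_0\in\R^d$, and a $C^\infty$ function $f$ with Lipschitz gradient, satisfying Assumption~\ref{asm} and $\Delta_f\le\Delta$, such that for every heavy-ball trajectory $x$ the convex hull of $x([0,T])$ contains no $\eps$-stationary point.
\end{theorem}

In particular, the exponent $p$ in \eqref{eq:strong} cannot be lowered, and the $o(\cdot)$ statements cannot be made uniform over all functions and dimensions.

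\subsection{Proof of Theorem~\ref{thm:const}}
We first normalize. Put
\[
  \hat x(t)=L\alpha^{-2}x(t/\alpha),\qquad\hat f(y)=L^2\alpha^{-6}f(\alpha^2y/L).
\]
Then $\hat x$ solves \eqref{eq:ode} for $\hat f$ with friction $1$, and $\hat f$ satisfies Assumption~\ref{asm} with $\nu=L=1$.
The horizon, the initial gap, and the gradient norm become
\begin{equation}\label{eq:scale}
  \hat T=\alpha T,\qquad\hat\Delta=L^2\alpha^{-6}\Delta_f,\qquad
  \norm{\nabla\hat f(\hat x(t))}=L\alpha^{-4}\norm{\nabla f(x(t/\alpha))}.
\end{equation}
In this subsection, $u,g,H,v,V,\gamma,c,q$ refer to $(\hat x,\hat f)$.
Thus $\dot u=-u-g$ and $\int_0^\infty V\le\hat\Delta$.
Define
\[
  R(t)=\gamma(0)^2e^{-t}+\int_0^te^{-s}v(t-s)^3\dd s,\qquad k(s)=4se^{-2s}.
\]
The kernel $k$ is a probability density on $[0,\infty)$.
Since $e^tR(t)$ is nondecreasing,
\begin{equation}\label{eq:Rback}
  R(t-s)\le e^sR(t)\qquad(0\le s\le t).
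\end{equation}
The first lemma bounds an average of the squared gradient \emph{norms} in terms of the speed.

\begin{lemma}\label{lem:ineq}
On $[0,\infty)$ we have $\ddot V\ge-2R$ and $k*\gamma^2\le V+\frac12k*R$.
\end{lemma}

\begin{proof}
The matrix $H$ is Lipschitz in time, with $\norm{\dot H}\le v$ almost everywhere.
From $\dot g=Hu$ and $\dot u=-u-g$ we get
\[
  \ddt\gamma^2=2\ip g{Hu},\qquad
  \dot q=\ip{\dot Hu}u-2q-2\ip g{Hu},\qquad
  \dot c=q-c-\gamma^2 .
\]
Hence $Q=\gamma^2+q+c$ satisfies $\dot Q+Q=\ip{\dot Hu}u\le v^3$ and $Q(0)=\gamma(0)^2$.
It follows that $Q\le R$.

Next, $\dot V=-2V-2c$, and so $\ddot V=4V+6c+2\gamma^2-2q$.
This identity can be written in two ways:
\[
  \ddot V=4\norm{u+g}^2-2Q,\qquad\ddot V+4\dot V+4V=4\gamma^2-2Q .
\]
The first gives $\ddot V\ge-2R$.
Since $V(0)=\dot V(0)=0$, the second gives $V=k*(\gamma^2-Q/2)$.
\end{proof}

The function $R$ is cubic in the speed, while the energy controls only $\int v^2$.
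We therefore have to exclude tall, narrow peaks of $v$, and the bound $\ddot V\ge-2R$ does this.
For a level $\lambda>0$, let
\[
  Z_\lambda(t)=\int_0^te^{-s/2}\,(V(t-s)-\lambda)_+\dd s .
\]

\begin{lemma}\label{lem:peak}
Let $t>0$ and $\lambda>V(t)$. Then, for $0\le s\le t$,
\[
  (V(t-s)-\lambda)_+\le0.81\,Z_\lambda(t)\,e^{s/2}+0.14\,R(t)\,e^s .
\]
\end{lemma}

\begin{proof}
Write $\rho=R(t)$.
Let $\xi(s)=(V(t-s)-\lambda)_+$ on $[0,t]$ and $\xi=0$ elsewhere.
By Lemma~\ref{lem:ineq} and \eqref{eq:Rback}, the function $V(t-s)-\lambda+2\rho e^s$ is convex on $[0,t]$.
So is its maximum with $2\rho e^s$, which equals $\xi(s)+2\rho e^s$.
Because $V(t)<\lambda$ and $V(0)=0$, the function $\xi$ vanishes near $0$ and near $t$.
Hence $\xi(s)+2\rho e^s$ is convex on all of $\R$.
If $\beta$ is a subgradient at $s$, then
\[
  \xi(s)+\beta\sigma\le\xi(s+\sigma)+2\rho e^s(e^\sigma-1)\qquad(\sigma\in\R).
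\]
We integrate this inequality over $\sigma\in I=[-\frac47,\frac57]$ against the weight $1-\sigma/2$, which lies between $0$ and $e^{-\sigma/2}$ on $I$.
Direct calculation gives
\begin{gather*}
  \int_I\Bigl(1-\frac\sigma2\Bigr)\dd\sigma=\frac{243}{196},\qquad
  \int_I\Bigl(1-\frac\sigma2\Bigr)\sigma\dd\sigma=0,\\
  \int_I\Bigl(1-\frac\sigma2\Bigr)(e^\sigma-1)\dd\sigma=\frac87e^{5/7}-\frac{25}{14}e^{-4/7}-\frac{243}{196}<0.0864 .
\end{gather*}
Also $\int_\R e^{-\sigma/2}\xi(s+\sigma)\dd\sigma=e^{s/2}Z_\lambda(t)$.
Therefore $\frac{243}{196}\xi(s)\le e^{s/2}Z_\lambda(t)+0.1728\rho e^s$, which implies the claim.
\end{proof}

Lemmas~\ref{lem:ineq} and~\ref{lem:peak} suffice for part (b), and hence for the order $T^{-4/7}$.
For the constant in (a) we need one more estimate.
The convolution of $k$ with $e^{-s}$ is the probability density
\[
  \tilde k(s)=4e^{-s}P(s),\qquad P(s)=1-(1+s)e^{-s},
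\]
and we have
\begin{equation}\label{eq:kR}
  k*R=\gamma(0)^2\tilde k+\tilde k*v^3 .
\end{equation}

\begin{lemma}\label{lem:cubic}
Let $t>0$ and $0<\lambda\le0.112$.
If $\gamma(0)^2e^{-t}\le0.002$ and $V(t)+\frac12Z_\lambda(t)<\lambda$, then
$(\tilde k*v^3)(t)\le\lambda^{3/2}+Z_\lambda(t)$.
\end{lemma}

\begin{proof}
Keep $\xi$ and $\rho$ from the previous proof.
For numbers $b>a>0$ and $y=a/(a+b)$,
\[
  \Bigl(\frac{b^3-a^3}{b^2-a^2}\Bigr)^2=\Bigl(b+\frac{a^2}{a+b}\Bigr)^2=b^2+a^2(2-2y+y^2)\le b^2+2a^2 .
\]
Taking $a=\sqrt\lambda$ and $b=v(t-s)$, we obtain
\begin{equation}\label{eq:v3}
  v(t-s)^3\le\lambda^{3/2}+\xi(s)\sqrt{\xi(s)+3\lambda};
\end{equation}
this is trivially true also when $v(t-s)\le\sqrt\lambda$.
Since $Z_\lambda(t)\le2\lambda\le0.224$, Lemma~\ref{lem:peak} gives
\begin{equation}\label{eq:xi}
  \xi(s)+3\lambda\le0.336+0.182\,e^{s/2}+0.14\rho\,e^s\le(0.518+0.14\rho)e^s .
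\end{equation}
Insert \eqref{eq:v3} and \eqref{eq:xi} into the definition of $R(t)$.
As $0.002+\lambda^{3/2}\le0.04$, we find
\[
  \rho\le0.04+0.224\sqrt{0.518+0.14\rho}.
\]
The right-hand side divided by $\rho$ is decreasing in $\rho$ and is less than $1$ at $\rho=0.21$.
Thus $\rho<0.21$, and the first inequality in \eqref{eq:xi} yields
\[
  \xi(s)+3\lambda\le0.336+0.182\,e^{s/2}+0.03\,e^s\le0.6+\frac{e^s}{16}\le\frac{e^s}{16}(1+4.8e^{-s})^2 .
\]
The middle step holds because $0.182^2<4\cdot0.0325\cdot0.264$.
Consequently,
\begin{equation}\label{eq:kernel}
  \tilde k(s)\sqrt{\xi(s)+3\lambda}\le e^{-s/2}P(s)(1+4.8e^{-s}).
\end{equation}

We claim that $P(s)(1+4.8e^{-s})\le1$ for $s\ge0$.
This is equivalent to $\frac1{1+s}-e^{-s}\le\frac5{24}$.
The left-hand side attains its maximum at a point $s>0$ with $s=2\log(1+s)$.
The convex function $s-2\log(1+s)$ vanishes at $0$ and is negative at $5/2$, so this point exceeds $5/2$.
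The maximum is therefore $y-y^2$ with $y=\frac1{1+s}<\frac27$, which is less than $\frac{10}{49}<\frac5{24}$.
This proves the claim.
The lemma follows by integrating \eqref{eq:v3} against $\tilde k$ and using \eqref{eq:kernel}.
\end{proof}

It remains to find a time at which Lemma~\ref{lem:cubic} applies, and the energy bound provides one.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(a) The choice \eqref{eq:alpha} means that $\hat\Delta=\hat T/9$.
Put
\[
  t_0=\log\bigl(1+\gamma(0)^2\hat T\bigr),\qquad\lambda=\frac{\hat T+1}{9(\hat T-t_0)} .
\]
By \eqref{eq:scale}, $\hat T=\Theta(T^{6/7})$ and $\gamma(0)=O(T^{4/7})$.
Hence $t_0=O(\log T)$ and $\lambda=\frac19+O(T^{-6/7}\log T)$.
Let $T$ be so large that $t_0<\hat T$, $\lambda\le0.112$, and $\hat T\ge500$.
By Fubini's theorem,
\[
  \frac12\int_{t_0}^{\hat T}Z_\lambda\le\int_0^{\hat T}(V-\lambda)_+\le\int_0^{t_0}V+\int_{t_0}^{\hat T}(V-\lambda)_+ .
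\]
Since $(\lambda-V)_+-(V-\lambda)_+=\lambda-V$, it follows that
\[
  \int_{t_0}^{\hat T}\Bigl((\lambda-V)_+-\frac12Z_\lambda\Bigr)\ge\lambda(\hat T-t_0)-\int_0^{\hat T}V\ge\frac19>0 .
\]
So the integrand is positive at some $t\in[t_0,\hat T]$.
At this time, $V(t)+\frac12Z_\lambda(t)<\lambda$ and $\gamma(0)^2e^{-t}\le1/\hat T\le0.002$.

Let $\Gamma=\min_{[0,\hat T]}\gamma^2$.
We have $\Gamma\le\gamma(0)^2$ and $\int_0^tk=1-(1+2t)e^{-2t}$.
Lemma~\ref{lem:ineq}, \eqref{eq:kR}, and Lemma~\ref{lem:cubic} now give
\begin{align*}
  \Gamma&\le(k*\gamma^2)(t)+\gamma(0)^2(1+2t)e^{-2t}\\
  &\le V(t)+\tfrac12(\tilde k*v^3)(t)+\gamma(0)^2(2e^{-t}-e^{-2t})\\
  &\le\lambda+\tfrac12\lambda^{3/2}+2/\hat T
  =\tfrac19\cdot\tfrac76+O(T^{-6/7}\log T).
\end{align*}
By \eqref{eq:scale}, the minimum in (a) equals $\alpha^4\sqrt\Gamma/L$.
Since $\alpha^4/(3L)=(3L)^{1/7}(\Delta_f/T)^{4/7}$, part (a) follows.

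(b) Let $m(t)=V(t)+\frac12\int_0^te^{-s/2}V(t-s)\dd s$, so that $\int_0^\infty m\le2\hat\Delta$.
Fix $t>0$ and write $m=m(t)$ and $\rho=R(t)$.
Since $g(0)\ne0$, we have $m>V(t)$.
Lemma~\ref{lem:peak} with $\lambda=m$, for which $Z_\lambda(t)\le2m$, gives $V(t-s)\le(2.62m+0.14\rho)e^s$.
Hence
\begin{align*}
  \rho-\gamma(0)^2e^{-t}
  &\le\sqrt{2.62m+0.14\rho}\int_0^te^{-s/2}V(t-s)\dd s\\
  &\le2m\sqrt{2.62m+0.14\rho}\le m^2+2.62m+0.14\rho .
\end{align*}
By \eqref{eq:Rback}, $(k*R)(t)\le4\rho$.
Thus Lemma~\ref{lem:ineq} yields
\[
  (k*\gamma^2)(t)\le m+2\rho\le9m+4m^2+4\gamma(0)^2e^{-t}.
\]
By the Cauchy--Schwarz inequality, $(k*\gamma)(t)\le3\sqrt{m(t)}+2m(t)+2\gamma(0)e^{-t/2}$.
We integrate over $[0,\hat T+1]$ and use $\int_0^1k=1-3e^{-2}>\frac12$ to obtain
\[
  \frac12\int_0^{\hat T}\gamma\le3\sqrt{2\hat\Delta(\hat T+1)}+4\hat\Delta+4\gamma(0).
\]
Multiplying by $2\alpha^3/L$ and using \eqref{eq:scale} proves (b).
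\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}
We return to the original variables and let $x$ solve \eqref{eq:dry}.
The equation and \eqref{eq:energy} give
\begin{equation}\label{eq:diss}
  |\dot v|\le\norm{\dot u}\le\tfrac32\gamma,\qquad\int_0^\infty\gamma v\dd t\le2\Delta_f .
\end{equation}
All derivatives below are taken away from the zeros of $u$.
These zeros are locally finite by Lemma~\ref{lem:wp}, and the functions that we differentiate are continuous across them.

The key lemma says that, where $f$ is nearly quadratic, a small speed forces a small gradient.
It does not depend on the size of the Hessian.

\begin{lemma}\label{lem:local}
Let $K=2300^3$, $0<h\le t$, and $w>0$.
Suppose that $v(s)\le w$ and $\norm{H(s)-H(t)}\le h^{-2}$ for all $s\in J=[t-h,t+h]$.
Then $\gamma(t)\le Kw/h$.
\end{lemma}

\begin{proof}
Let $A=H(t)$ and $\zeta(s)=(H(s)-A)u(s)$, so that
\[
  \dot g=Au+\zeta,\qquad\eta:=\int_J\norm\zeta\le\frac{2w}h .
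\]
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ with nonnegative eigenvalues.
Define
\[
  \tilde q=\ip{A\Pi u}{u}\ge0,\qquad E=\norm{\Pi g}^2+\tilde q,\qquad N=\sqrt{\gamma^2+\tilde q}.
\]
Then $q\le\tilde q+w\norm\zeta$ on $J$, and \eqref{eq:dry} gives
\begin{equation}\label{eq:E}
  \dot E=2\ip{\Pi g}\zeta-\frac{\gamma\tilde q}{v}.
\end{equation}

\emph{Step 1: $N$ has no high interior peak.}
We show that, for $a\le s\le b$ in $J$,
\begin{equation}\label{eq:three}
  N(s)\le2N(a)+N(b)+3\eta .
\end{equation}
By \eqref{eq:E}, $\dot E\le2\sqrt E\,\norm\zeta$, so $\sqrt{E(s)}\le N(a)+\eta$.

For the rest of the gradient, we use coordinates in an orthonormal eigenbasis of $A$.
Consider an index $i$ with eigenvalue $\mu_i<0$.
Let $\eta_i=\int_J|\zeta_i|$ and $y_i(s)=g_i(s)-\int_a^s\zeta_i$.
Then $\dot y_i=\mu_iu_i$ and $|y_i-g_i|\le\eta_i$.
Suppose that $|y_i|$ attains its maximum over $[a,b]$ at an interior point $s_0$ and that this maximum exceeds $\eta_i$.
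By symmetry, assume $y_i(s_0)>\eta_i$.
Then $u_i(s_0)=0$, and $g_i>0$ near $s_0$.
In this neighborhood, $\dot u_i=-\alpha u_i-g_i<0$ wherever $u_i\ge0$.
So on a short interval to the right of $s_0$, the function $u_i$ is nonpositive and not identically zero.
Then $y_i$ rises above $y_i(s_0)$, a contradiction.

We conclude that $|y_i(s)|\le\max\{|y_i(a)|,|y_i(b)|,\eta_i\}$, and therefore
\[
  |g_i(s)|\le|g_i(a)|+|g_i(b)|+2\eta_i .
\]
Minkowski's inequality gives $(\sum_i\eta_i^2)^{1/2}\le\eta$.
Hence $\norm{g(s)-\Pi g(s)}\le N(a)+N(b)+2\eta$.
As $N\le\sqrt E+\norm{g-\Pi g}$, this proves \eqref{eq:three}.

\emph{Step 2: $N$ cannot stay near its upper bound.}
Let $M>0$ with $M\ge\eta$, and let $I\subset J$ be a closed interval of length $|I|=Kw/M$ on which $N\le M$.
We show that
\begin{equation}\label{eq:dip}
  \min_IN\le M/10 .
\end{equation}
Integrating \eqref{eq:E} and using $v\le w$, we get
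\begin{equation}\label{eq:gq}
  \int_I\gamma\tilde q\le w(M^2+2M\eta)\le3wM^2 .
\end{equation}
Let $z=c/v$, so that $|z|\le\gamma$.
From \eqref{eq:dry},
\[
  \dot v=-\tfrac12\gamma-z,\qquad\dot c=q-\tfrac12\gamma z-\gamma^2 .
\]
Set $F=c|c|/v=vz|z|$, with $F=0$ at the zeros of $u$.
This function is continuous, $|F|\le wM^2$ on $I$, and
\begin{align*}
  \dot F=2|z|\dot c-z|z|\dot v
  &=2|z|q-|z|\bigl(2\gamma^2+\tfrac12\gamma z-z^2\bigr)\\
  &\le2\gamma\tilde q+2Mw\norm\zeta-\tfrac12|z|^3 .
\end{align*}
With \eqref{eq:gq}, this gives $\frac12\int_I|z|^3\le(6+2+2)wM^2$.
Since $\gamma=-2\dot v-2z$, H\"older's inequality yields
\[
  \int_I\gamma\le2w+2|I|^{2/3}(20wM^2)^{1/3}\le8K^{2/3}w .
\]
Finally, the derivative of $\ip{\Pi g}u$ is
\[
  \tilde q+\ip{\Pi\zeta}u+\ip{\Pi g}{\dot u}\ge\tilde q-w\norm\zeta-\tfrac32\gamma^2 .
\]
Therefore $\int_I\tilde q\le3Mw+\frac32\int_I\gamma^2$, and
\[
  \int_IN^2\le3Mw+\tfrac52M\int_I\gamma\le23K^{2/3}Mw=\frac{M^2}{100}|I| .
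\]
This proves \eqref{eq:dip}.

\emph{Step 3: conclusion.}
Suppose that $\gamma(t)>Kw/h$.
Let $s_*$ maximize $(h-|s-t|)N(s)$ over $J$, and put $\delta=h-|s_*-t|$ and $M=2N(s_*)$.
Then $\delta M/2\ge hN(t)>Kw$.
It follows that $Kw/M<\delta/2$ and $\eta\le2w/h<M/K$.
By the choice of $s_*$, we have $N\le M$ on $[s_*-\delta/2,s_*+\delta/2]$.
Step 2 thus applies on each side of $s_*$ and gives $a\le s_*\le b$ with $N(a),N(b)\le M/10$.
Now \eqref{eq:three} implies $M/2\le3M/10+3M/K$, which is false.
\end{proof}

By Lemma~\ref{lem:local}, a large gradient means that the ball is fast, either at that moment or at a nearby one.
In both cases energy is dissipated.
To obtain an integral bound, we arrange that different levels of the gradient are charged to disjoint parts of the dissipation.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
For $w>0$, define
\[
  h(w)=(Lw^\nu)^{-\frac1{2+\nu}},\qquad\phi(w)=\frac{w}{h(w)}=(Bw)^{\frac1{p-1}} .
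\]
The function $h(\cdot)$ is nonincreasing, and $\phi(2w)\le4\phi(w)$.
If $0<h\le\min\{t,h(w)\}$ and $v\le w$ on $[t-h,t+h]$, then $\norm{H(s)-H(t)}\le L(hw)^\nu\le h^{-2}$ on this interval, so Lemma~\ref{lem:local} applies.

Let $W=\sqrt{2\Delta_f}$ and $U=\{t>0:\gamma(t)>4KW/t\}$.
For $j\in\mathbb Z$, put $w_j=2^j$ and $h_j=h(w_j)$, and partition $U$ into the sets
\[
  U_j=\{t\in U:K\phi(w_j)<\gamma(t)\le K\phi(2w_j)\}.
\]
On $U_j$ we have
\begin{equation}\label{eq:Uj}
  \gamma^{p-1}\le2KBw_j,\qquad\gamma\le4Kw_j/h_j .
\end{equation}
Every $t\in U_j$ satisfies $t\ge h_j$.
Indeed, suppose that $t<h_j$.
If $w_j\le W$, then \eqref{eq:Uj} gives $\gamma(t)\le4KW/t$.
If $w_j>W$, then $t<h(W)$, and Lemma~\ref{lem:local} with $(h,w)=(t,W)$ gives $\gamma(t)\le KW/t$.
Both contradict $t\in U$.

Split $U_j$ into $U_j'$, where $v\ge w_j/2$, and $U_j''$, where $v<w_j/2$.
On $U_j'$, \eqref{eq:Uj} gives $\gamma^p\le4KB\gamma v$.
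By \eqref{eq:diss},
\begin{equation}\label{eq:fast}
  \sum_j\int_{U_j'}\gamma^p\le8KB\Delta_f .
\end{equation}

Now let $t\in U_j''$.
Since $\gamma(t)>Kw_j/h_j$, Lemma~\ref{lem:local} shows that $v$ exceeds $w_j$ somewhere in $[t-h_j,t+h_j]$.
So $v$ crosses the whole band $(w_j/2,w_j)$ within this interval.
Let $\psi_j=\gamma v$ at the times when $w_j/2<v<w_j$, and $\psi_j=0$ at all other times.
By \eqref{eq:diss}, $\gamma v\ge|\dot V|/3$, and hence
\[
  \int_{t-h_j}^{t+h_j}\psi_j\ge\frac13\Bigl(w_j^2-\frac{w_j^2}4\Bigr)=\frac{w_j^2}4 .
\]
Integrating over $t\in U_j''$ shows that $U_j''$ has measure at most $8h_jw_j^{-2}\int_0^\infty\psi_j$.
On this set, $\gamma^p\le8K^2Bw_j^2/h_j$ by \eqref{eq:Uj}.
The bands are disjoint, so $\sum_j\psi_j\le\gamma v$, and
\begin{equation}\label{eq:slow}
  \sum_j\int_{U_j''}\gamma^p\le64K^2B\sum_j\int_0^\infty\psi_j\le128K^2B\Delta_f .
\end{equation}
Outside $U$ we have $\gamma(t)\le4KW/t$.
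Together with \eqref{eq:fast} and \eqref{eq:slow}, this gives
\[
  \int_S^\infty\gamma^p\le136K^2B\Delta_f+\frac{(4KW)^p}{p-1}S^{1-p},
\]
which proves \eqref{eq:strong} because $7/4\le p\le2$.

Next, $\tau(\eps)\le S+\eps^{-p}\int_S^\infty\gamma^p$, and the choice $S=\sqrt{\Delta_f}/\eps$ proves \eqref{eq:weak} after enlarging $C$.
Since $\gamma$ is continuous, \eqref{eq:strong} also shows that $\gamma^p$ is integrable on $[0,\infty)$.
The functions $\eps^p\mathbf 1_{\{\gamma>\eps\}}$ are dominated by $\gamma^p$ and tend to $0$ pointwise as $\eps\to0$, so $\eps^p\tau(\eps)\to0$.
Finally, $\frac T2\min_{[0,T]}\gamma^p\le\int_{T/2}^\infty\gamma^p\to0$ as $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Carmon et al.~\cite{CDHS20} introduced the $C^\infty$ function
\[
  F_d(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^d\bigl[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\bigr],\qquad y\in\R^d,
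\]
where $\Psi(a)=0$ for $a\le\frac12$, $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>\frac12$, and $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-s^2/2}\dd s$.
We use the following properties.

\begin{lemma}[{\cite[Section~4, Lemmas~1--3]{CDHS20}}]\label{lem:chain}
There are absolute constants $\ell_1,\ell_2\ge1$ such that, for every $d\ge1$:
\begin{enumerate}
\item[\textup{(i)}] $F_d(0)-\inf F_d\le12d$, the gradient of $F_d$ is $\ell_1$-Lipschitz, and its Hessian is $\ell_2$-Lipschitz;
\item[\textup{(ii)}] $\norm{\nabla F_d(y)}>1$ if $|y_d|<1$;
\item[\textup{(iii)}] $|\partial_jF_d|\le23$ everywhere, and $\partial_jF_d(y)=0$ if $j\ge2$ and $|y_{j-1}|,|y_j|\le\frac12$.
\end{enumerate}
\end{lemma}

Item (iii) is read off from the formula for $F_d$ and the bounds $0\le\Psi<e$, $0\le\Psi'\le\sqrt{54/e}$, $0<\Phi<\sqrt{2\pi e}$, and $0<\Phi'\le\sqrt e$ given there.
It implies that the coordinates start moving one after another, each with bounded acceleration.

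\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=\max\{2\ell_1,\ell_2\}$, $r=(\ell\eps/L)^{1/(1+\nu)}$, and
\[
  T_1=\frac{\sqrt\Delta}\eps,\qquad T_2=\frac{\Delta}{\eps^{3/2}r^{1/2}}=\ell^{-\frac1{2+2\nu}}\frac{B\Delta}{\eps^p}\ge\frac{B\Delta}{\sqrt\ell\,\eps^p}.
\]
It suffices to prove the claim for a time that is at least an absolute positive multiple of $\max\{T_1,T_2\}$.

Suppose first that $T_2\le\sqrt{12}\,T_1$.
Take $d=1$, $f(x)=\eps^2x^2/\Delta$, and $x_0=\Delta/\eps$, so that $\Delta_f=\Delta$.
By \eqref{eq:energy}, a trajectory moves at most $\sqrt{2\Delta}\,T_1/3<x_0/2$ up to time $T_1/3$.
It therefore stays in $(x_0/2,\infty)$, where $f'>\eps$.

Otherwise $\Delta/(\eps r)=T_2^2/T_1^2>12$.
Take
\[
  d=\Bigl\lfloor\frac{\Delta}{12\eps r}\Bigr\rfloor\ge\frac{\Delta}{24\eps r},\qquad f(x)=\eps rF_d(x/r),\qquad x_0=0 .
\]
By Lemma~\ref{lem:chain}(i), the gradient of $f$ is Lipschitz, $\Delta_f\le\Delta$, and
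\[
  \norm{\nabla^2f(x)-\nabla^2f(y)}\le\frac{\eps\ell}r\min\Bigl\{1,\frac{\norm{x-y}}r\Bigr\}\le L\norm{x-y}^\nu .
\]
Consider any heavy-ball trajectory.
Since $\alpha\ge0$, we have $\ddt|u_j|\le|\partial_jf(x)|\le23\eps$ almost everywhere.
Let $t_0=0$ and, for $1\le i\le d$,
\[
  t_i=\inf\Bigl\{t:\max_{j\ge i}|x_j(t)|>r/2\Bigr\}\in[0,\infty].
\]
Up to time $t_{i-1}$, we have $x_j=u_j=0$ for all $j\ge i$.
For $i=1$ this is the initial condition.
For $i\ge2$ it holds because $\partial_jf(x(t))=0$ up to that time, by Lemma~\ref{lem:chain}(iii).
Afterwards $|x_j(t)|\le\frac{23}2\eps(t-t_{i-1})^2$, so $t_i\ge t_{i-1}+\sqrt{r/(23\eps)}$.
Consequently,
\[
  t_d\ge d\sqrt{\frac r{23\eps}}\ge\frac{T_2}{24\sqrt{23}} .
\]
Until time $t_d$ the trajectory lies in the convex set $\{y:|y_d|\le r/2\}$.
On this set $\norm{\nabla f}>\eps$ by Lemma~\ref{lem:chain}(ii).
\end{proof}

\section{Discussion and Future Work}
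The accelerated rate of the HB-ODE is a property of the trajectory itself, and averaging is not needed to obtain it.
For a Lipschitz Hessian, the best worst-case time over all frictions is of order $L^{1/4}\Delta_f\eps^{-7/4}+\sqrt{\Delta_f}/\eps$.
Equation \eqref{eq:dry} attains it for every $\eps$ at once and satisfies the stronger integral estimate \eqref{eq:strong}.

Two questions about constants remain.
We do not know the best leading constant in Theorem~\ref{thm:const}(a).
The absolute constant that our proof gives in Theorem~\ref{thm:feedback} is very large, and a sharper form of Lemma~\ref{lem:local} would reduce it.

Our results concern continuous time and are not bounds on gradient evaluations.
It would be interesting to know whether Lemmas~\ref{lem:ineq} and~\ref{lem:peak} have discrete analogues that remove the averaging from the algorithms of~\cite{US,Hermant}.

\end{document}
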